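# The Depth of Monotone Dynamic Programming for Minimum Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs et al. [5] find a minimum Steiner tree for $k$ terminals in time $O^*((2+\delta)^k)$. They add about $\delta^{-\zeta}$ terminals, for any $\zeta>\frac12$, and attach the resulting components one after another. We show that such a long sequence of steps is unavoidable in monotone computation. For monotone real circuits with unbounded min and max gates and a preprocessing of size $O^*(p^k)$, where $1<p<2$ is fixed, we determine the optimal base for every number $r$ of rounds. It equals $2+(\pi^2+o(1))(\ln r/r)^2$. For $(\min,+)$ circuits the trade-off extends to depth $k^{\Omega(1)}$. Finally, for algorithms of the type used in [5], $(\pi+o(1))\ln(1/\delta)/\sqrt\delta$ additional terminals are necessary and sufficient.

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes and nonnegative edge costs, and let $Y\subseteq V$ be a set of $k$ terminals. For $X\subseteq V$ we write $T(X)$ for the least cost of a tree containing $X$. The Steiner tree problem asks for $T(Y)$. The notation $O^*$ hides a polynomial in $n$, whose degree may depend on all fixed parameters.

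Dreyfus and Wagner [3] solve the problem in time $O^*(3^k)$. Fuchs, Kern, Mölle, Richter, Rossmanith and Wang [5] lower the base to $2+\delta$. They guess a set $A$ of additional terminals that cuts an optimal tree into small components, and then fill a table over the subsets of $Y\cup A$, one component at a time. Near the *critical levels*, where about half of the terminals have been reached, the table is so large that only tiny components can be afforded. Using larger components elsewhere, they obtain $|A|=O((\ln(1/\delta)/\delta)^\zeta)$ for every $\zeta>\frac12$.

The resulting factor $n^{|A|}$ can be reduced by other methods. Vygen [15] achieves time $O(nk2^{k+\log_2k\log_2n})$, and for small integer costs an algorithm with subtraction runs in time $O^*(2^k)$ [1]. One might therefore take the exponent $\frac12$ for an artifact. We show that it governs the depth of all monotone circuits for the problem.

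A *circuit* for $(G,Y)$ computes $T(Y)$ from input gates, which hold edge costs and constants, using

1. min gates with any number of operands,
2. max gates with any number of operands,
3. *function gates*, which apply an arbitrary nondecreasing real function, such as a sum, to at most $k$ operands.

Its *size* is the number of gates. A set of gates that contains the inputs and is closed under taking operands may be designated as *preprocessing*. The *round* of a gate is the largest number of max and function gates outside the preprocessing on a path ending in that gate. Thus one round evaluates a whole table of minima of sums, while shortest paths and small components can be prepared at any depth.

Fix $1<p<2$. We call a base $\beta$ *achievable in $r$ rounds* if every $(G,Y)$ has a circuit of size $O^*(\beta^k)$, with preprocessing of size $O^*(p^k)$, whose output is in round at most $r$. Put

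$$\rho(\delta)=\frac\pi2\cdot\frac{\ln(1/\delta)}{\sqrt\delta}.$$

In this paper we determine, for every $r$, the infimum of the achievable bases (Theorems 1 and 2). Base $2+\delta$ turns out to take $(1+o(1))\rho(\delta)$ rounds as $\delta\to0$. The hard graphs have $2^{\eta k}$ nodes, with $\eta>0$ arbitrarily small. For $(\min,+)$ circuits we also treat $\delta=k^{-\gamma}$ on graphs of polynomial size: the lower bound holds for $0<\gamma<1$ and is matched for $\gamma<\frac12$ (Theorem 3). Lastly, for algorithms that glue components as in [5], the optimal number of additional terminals is $(2+o(1))\rho(\delta)$ (Theorem 4). This improves the bound of [5] and rules out $\zeta=\frac12$. The lower bounds are unconditional, but they concern these models only.

## 2. Crossing the Critical Levels

Let $\varphi(x)=x\ln(1/x)$. The entropy of a probability vector is $H(x_1,\dots,x_m)=\sum_i\varphi(x_i)$, and $H(t)$ abbreviates $H(t,1-t)$. The entropy of a partition is that of its relative class sizes. We use the standard estimates

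$$(k+1)^{-m}e^{kH(k_1/k,\dots,k_m/k)}\le\binom{k}{k_1,\dots,k_m}\le e^{kH(k_1/k,\dots,k_m/k)}\tag{1}$$

and, for a vector $x$ with all entries at most $\mu\le1$,

$$H(x)\ge\ln(1/\mu),\qquad H(x)\ge H(\max\{\mu,\tfrac12\}).\tag{2}$$

For $0<t\le u\le1$, let $\Phi(t,u)$ be the least entropy of a probability vector with one entry equal to $1-u$ and all others at most $t$. It measures the work of assembling sets of size $uk$ from sets of size at most $tk$. By concavity, the minimum is attained by cutting $u$ into copies of $t$ and one remainder. Hence $\Phi$ is continuous.

A *schedule* is a sequence $0<t_0\le\dots\le t_r\le1$, and its *base* is $\exp\max_j\Phi(t_{j-1},t_j)$. Define $\tau\in(0,\frac12)$ by $H(\tau)=\ln p$, and let

$$\beta_r=\text{the least base of a schedule with }t_0=\tau\text{ and }t_r=1.$$

Applying (2) to the step with $t_{j-1}\le\frac12<t_j$ gives $\beta_r\ge2$. For example, $\tau=\frac13$ yields $\beta_1=3$ and $\beta_2\approx2.58$.

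To estimate $\beta_r$, put $\ell=\ln(1/\delta)$ and

$$w(t)=\frac{\delta+(2t-1)^2}{2\ell},\qquad\text{so that}\qquad\int\frac{dt}{w(t)}=\frac{\ell}{\sqrt\delta}\arctan\frac{2t-1}{\sqrt\delta}.\tag{3}$$

The next lemma identifies $w(t)$ as the affordable step at level $t$.

**Lemma 1.** *Fix $0<\theta<1$ and $B>0$, and let $\delta$ be sufficiently small.*

*(a) If $0\le t\le1$ and $0\le s\le\min\{(1-\theta)w(t),1-t\}$, then $H(t,s,1-t-s)\le\ln(2+\delta)$.*

*(b) If $|t-\frac12|\le B\sqrt\delta$, $0\le s\le(1-t)/2$ and $H(t,s,1-t-s)\le\ln(2+\delta)$, then $s\le(1+\theta)w(t)$.*

*Proof.* We have

$$s\ln\frac{1-t}{s}\le H(t,s,1-t-s)-H(t)\le s\Bigl(1+\ln\frac1s\Bigr).$$

Moreover $H(t)\le\ln2-(2t-1)^2/2$, with equality up to $O((2t-1)^4)$.

(a) The right-hand side increases with $s$. At $s=(1-\theta)w(t)\ge(1-\theta)\delta/(2\ell)$ it is at most $(1-\theta/2)\ell w(t)$. So the entropy is at most $\ln2+(1-\theta/2)\delta/2\le\ln(2+\delta)$.

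(b) The entropy increases with $s$ on $[0,(1-t)/2]$. At $s=(1+\theta)w(t)=O(\delta/\ell)$ we have $\ln((1-t)/s)\ge\ell$. There the entropy is at least $\ln2+(1+\theta)\delta/2-O(\delta^2)>\ln(2+\delta)$. ∎

Since $|w'|\le2/\ell$ on $[0,1]$, every interval $I\subseteq[0,1]$ with an endpoint $t$ and length $\lambda w(t)$, $\lambda\le2$, satisfies

$$\int_I\frac{dx}{w(x)}=\lambda\,(1+O(1/\ell)).\tag{4}$$

**Lemma 2.** *Fix any $\tau\in(0,\frac12)$ and let $\delta\to0$.*

*(a) Every schedule of base at most $2+\delta$ with $t_0\le\tau$ and $t_r\ge\frac12-\delta$ has $r\ge(1-o(1))\rho(\delta)$.*

*(b) Some schedule of base at most $2+\delta$ has $t_0=\tau$, $t_r=1$, $t_j\le2t_{j-1}$ for all $j$, and $r\le(1+o(1))\rho(\delta)$.*

*Proof.* (a) Fix $\theta$ and $B$, and let $j$ be the first index with $t_j\ge\frac12-\delta$. Then $t_j\le\frac12+\delta$, since otherwise (2) would give $\Phi(t_{j-1},t_j)\ge\ln(2+4\delta)$.

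Consider a step from $t=t_{i-1}$ to $u=t_i$ with $i\le j$ and $u\ge\frac12-B\sqrt\delta$. With $s=\min\{u-t,u/2\}$, (2) gives

$$\Phi(t,u)\ge H(u)+uH(\max\{t/u,\tfrac12\})=H(1-u,s,u-s).$$

Lemma 1(b) yields $s\le(1+\theta)w(u)<u/2$, so $s=u-t$. These steps cover $[\frac12-B\sqrt\delta,\frac12-\delta]$. By (3) and (4), their number is at least $(1-o(1))\ell\arctan(2B)/((1+\theta)\sqrt\delta)$. Now let $\theta\to0$ and $B\to\infty$.

(b) Set $t_j=\min\{\frac12,\,t_{j-1}+(1-\theta)w(t_{j-1})\}$ until $\frac12$ is reached, and then step to $1$. For small $\delta$ we have $w\le\tau$, so $t_j\le2t_{j-1}$. The base is at most $2+\delta$ by Lemma 1(a) and $\Phi(\frac12,1)=\ln2$. By (3) and (4), $r\le(1+o(1))\rho(\delta)/(1-\theta)$. Let $\theta\to0$. ∎

Solving $r=(1+o(1))\rho(\delta)$ for $\delta$, we obtain

$$\beta_r=2+(\pi^2+o(1))\Bigl(\frac{\ln r}{r}\Bigr)^2\qquad(r\to\infty).$$

## 3. Following a Schedule

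To turn a schedule into a circuit, we cut the optimal tree by a variant of Lemma 1 of [5].

**Lemma 3.** *Let $S$ be a tree, $X\subseteq V(S)$ and $1\le s<|X|$. Then $S$ is the union of subtrees $S_1,S_2,S'$, any two of which meet exactly in one common node $u$. These can be chosen to contain the respective classes of a partition $X=X_1\sqcup X_2\sqcup X'$ with $|X_1|,|X_2|\le s<|X_1|+|X_2|$.*

*Proof.* Root $S$, and let $u$ be a lowest node whose subtree contains more than $s$ elements of $X$. Regard $u$ itself and each branch below $u$ as an item. Each item carries at most $s$ elements. Collect items until they carry more than $s$. The last item gives $S_2$, the earlier ones give $S_1$, and the rest of the tree gives $S'$. ∎

Let $1/k\le\varepsilon\le\frac13$. A *plan* consists of $m\le2/\varepsilon+1$ integers $0\le k_i\le\varepsilon k$ with sum $k$, and nonempty sets $A_1,\dots,A_m\subseteq V$ with $\sum|A_i|\le2m$ whose intersection graph is connected. There are $n^{O(1/\varepsilon)}$ plans. Given a plan and a set $I$ of indices, put

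$$F_I(X)=\min\Bigl\{\sum_{i\in I}T(A_i\cup Y_i)\ \Big|\ X=\bigsqcup_{i\in I}Y_i,\ |Y_i|=k_i\Bigr\}.$$

Then $T(Y)$ is the minimum of $F_{\{1,\dots,m\}}(Y)$ over all plans. Indeed, every such sum pays for a connected graph containing $Y$. Conversely, apply Lemma 3 with $s=\varepsilon k$ to an optimal tree, and repeat on $(S',X')$ as long as possible. Let $A$ be the set of nodes $u$ used, and let $A_i$ be its intersection with the $i$th piece. Counting the nodes and edges of the $m$ pieces gives $\sum|A_i|\le|A|+m-1\le2m$, so this is a plan.

Now take a schedule with $t_0<\frac12$ and $t_r=1$. We partition $[0,1]$ into intervals at each of the levels $r,r-1,\dots,0$. Level $r$ has a single interval. The first interval of level $j$ has length $t_j$ and is cut into intervals of length $t_{j-1}$, followed by a remainder. All other intervals of level $j$ are cut in the same proportions.

An interval of level $j$ has length $u=t_j$ or $u\le\min\{t_j,1-t_j\}$. If $\lambda_j$ denotes the entropy of the proportions, then its subintervals and its complement form a partition of entropy

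$$H(u)+u\lambda_j\le H(t_j)+t_j\lambda_j=\Phi(t_{j-1},t_j).\tag{5}$$

We identify an interval with the set of indices $i$ for which it contains $(k_1+\dots+k_{i-1})/k$, and we ignore empty sets. The fraction $\sum_{i\in I}k_i/k$ differs from the length of $I$ by at most $\varepsilon$.

**Algorithm ABR ("Assemble By Rounds")**

For each plan do:

1. Compute $T(A_i\cup X)$ for all $i$ and all $X\subseteq Y$ with $|X|=k_i$. From these compute $F_I$ for the intervals $I$ of level $0$.
2. For $j=1,\dots,r$ and each interval $I$ of level $j$, with subintervals $I_1,\dots,I_s$, compute
$$F_I(X)=\min\{F_{I_1}(X_1)+\dots+F_{I_s}(X_s)\mid X=X_1\sqcup\dots\sqcup X_s\}.$$

Return the least value of $F_{\{1,\dots,m\}}(Y)$.

**Theorem 1.** *Every $\beta>\beta_r$ is achievable in $r$ rounds, using only minima and sums.*

*Proof.* By continuity there is a schedule of base $\beta'<\beta$ with $t_0<\tau$ and $t_r=1$. Step 2 takes $r$ rounds, and $s\le\lceil1/t_0\rceil$. We have $|\varphi(x)-\varphi(y)|\le\varphi(\varepsilon)$ whenever $|x-y|\le\varepsilon$. So by (1) and (5), Step 2 takes

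$$r\,n^{O(1/\varepsilon)}\,\beta'^{\,k}\,e^{O(\varphi(\varepsilon)k)}\tag{6}$$

operations. Step 1 is the preprocessing. Using [3] for the values $T(A_i\cup X)$ and adding one index at a time, it takes $n^{O(1/\varepsilon)}e^{(H(t_0)+O(\varphi(\varepsilon)))k}$ operations. For a small constant $\varepsilon$, the two bounds are $O^*(\beta^k)$ and $O^*(p^k)$. Instances with bounded $k$ are solved entirely in the preprocessing. ∎

## 4. Bounding the Number of Rounds

We now extract a schedule from an arbitrary circuit. Its gates need not represent partial trees, so we must first say which terminals a gate has dealt with. We do this by attaching a linear subspace to it.

Fix an integer $K\ge2$ and let $k$ be a large multiple of $K$. The graph consists of $Y$, a hub $o$, and a node $v_Z$ for every $Z\subseteq Y$ of size $k/K$. Thus $n\le e^{(H(1/K)+o(1))k}$. Each $v_Z$ is joined to the terminals in $Z$ at cost $K+1$. It is joined to $o$ at cost $1$ if $Z$ is declared *cheap*, and at cost $2$ otherwise.

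We have $T(Y)\le k(K+1)+K$ if and only if $Y$ can be partitioned into cheap sets. Indeed, in a tree within this budget every terminal is a leaf. The tree therefore uses at least $K$ nodes $v_Z$, each joined to $o$, and the budget allows only $K$ cheap ones. The converse is clear.

Choose a prime $q$ with $k<q\le2k$. We use two kinds of inputs.

- For an ordered partition $P=(Z_1,\dots,Z_K)$ of $Y$ into equal parts, exactly these parts are cheap.
- For $h\in\mathbb F_q^Y$ with $\langle h,1_Y\rangle\ne0$, a set $Z$ is cheap if and only if $\langle h,1_Z\rangle=0$.

Write $g(P)$ and $g(h)$ for the values of a gate $g$ on these inputs. An input $h$ admits no partition into cheap sets, so the output gate satisfies $g(P)<g(h)$ for all $P$ and $h$.

Let $U_P$ be the span of $1_{Z_1},\dots,1_{Z_K}$. Its vectors have at most $K$ distinct entries. We call all vectors with this property *simple*. For $\mathcal H\subseteq\mathbb F_q^Y$, let $\widehat{\mathcal H}(v)$ be the average of $\omega^{\langle h,v\rangle}$ over $h\in\mathcal H$, where $\omega=e^{2\pi i/q}$.

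**Lemma 4.** *Fix $K$ and $C>0$. If $|\mathcal H|\ge e^{-Ck}q^k$, then at most $e^{o(k)}$ simple vectors $v$ satisfy $|\widehat{\mathcal H}(v)|\ge q^{-K}$. The bound is uniform in $\mathcal H$.*

*Proof.* There are at most $q^K$ alphabets $\Sigma\subseteq\mathbb F_q$ of size $K$. So it suffices to bound the set $\Lambda$ of such vectors in one $\Sigma^Y$.

Say that $\Lambda$ *shatters* $D\subseteq Y$ if its projection to $D$ contains a product of two-element sets. If no set of more than $d$ coordinates is shattered, then

$$|\Lambda|\le\sum_{i\le d}\binom ki\binom K2^i.\tag{7}$$

This form of Sauer's lemma (see [8]) follows by induction on $k$. Delete one coordinate. Then $|\Lambda|$ is at most the size of the projection plus, for each pair of letters, the number of projected vectors that extend by both. Each of the latter families shatters no set of $d$ coordinates.

Suppose that $D$ is shattered and $|D|=d$. Choose $\Lambda'\subseteq\Lambda$ projecting bijectively onto the product. Choose complex numbers $\sigma_v$ of modulus one with $\sigma_v\widehat{\mathcal H}(v)=|\widehat{\mathcal H}(v)|$, and put

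$$f(h)=2^{-d}\sum_{v\in\Lambda'}\sigma_v\omega^{\langle h,v\rangle}.$$

The average of $f$ over $\mathcal H$ is at least $q^{-K}$. Let $m=\lfloor\sqrt k\rfloor$. Jensen's inequality and the orthogonality of characters give

$$e^{-Ck}q^{-2mK}\le\mathbb E_{h\in\mathbb F_q^Y}|f(h)|^{2m}\le\Pr[v_1+\dots+v_m=v'_1+\dots+v'_m],$$

where the $2m$ vectors are independent and uniform in $\Lambda'$.

Their coordinates in $D$ are independent fair choices between two letters. Since $m<q$, the two sums agree in such a coordinate only if both sides use each letter equally often. The probability is therefore at most $\bigl(\binom{2m}m4^{-m}\bigr)^d\le m^{-d/2}$. Hence $d=O(k/\ln k)$, and (7) is $e^{o(k)}$. ∎

For $\Omega\subseteq\mathbb F_q^Y$, a function $g:\Omega\to\mathbb R$ and a subspace $W$, let

$$g_\Omega[W]=\max\{g(h)\mid h\in\Omega\cap W^\perp\},$$

with $\max\emptyset=-\infty$. This value cannot increase when $W$ grows or $\Omega$ shrinks. After discarding a few points, a short list of subspaces can stand in for all subspaces of all $U_P$.

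**Lemma 5.** *Fix $K$ and $C>0$. There is $L=e^{o(k)}$ with the following property. For every $\Omega$ and $g$ there are a list $\mathcal L$ of at most $L$ subspaces and a set $\Omega'\subseteq\Omega$ with $|\Omega\setminus\Omega'|\le2Le^{-Ck}q^k$, such that every subspace $R$ of any $U_P$ contains some $W\in\mathcal L$ with $g_{\Omega'}[W]\le g_\Omega[R]$.*

*Proof.* Let $M=\lceil e^{-Ck}q^k\rceil$. For a subspace $W$, let $\mathcal H_W$ consist of the $M$ points of $\Omega\cap W^\perp$ with the largest values of $g$, or of all its points if there are fewer. Ties are broken arbitrarily.

Start the list with the zero space. Whenever it contains $W$ with $\dim W<K$ and $|\mathcal H_W|=M$, add $W+\langle v\rangle$ for every simple $v\notin W$ with $|\widehat{\mathcal H_W}(v)|\ge q^{-K}$. By Lemma 4, the final list has $e^{o(k)}$ members. Obtain $\Omega'$ by deleting $\mathcal H_W$ for all $W\in\mathcal L$.

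Given $R$, choose a maximal $W\in\mathcal L$ contained in $R$. If $|\mathcal H_W|<M$, then $g_{\Omega'}[W]=-\infty$. Otherwise, the fraction of $\mathcal H_W$ that lies in $R^\perp$ equals

$$\frac1{|R|}\sum_{v\in R}\widehat{\mathcal H_W}(v).$$

The terms with $v\in W$ equal $1$. There are fewer than $q^K$ other terms, and by maximality each has modulus less than $q^{-K}$. So the fraction is positive, and some $h^*\in\mathcal H_W$ lies in $R^\perp$. By the choice of $\mathcal H_W$, we get $g_{\Omega'}[W]\le g(h^*)\le g_\Omega[R]$. ∎

We are ready for the main result.

**Theorem 2.** *No base $\beta<\beta_r$ is achievable in $r$ rounds.*

*Proof.* Let $\beta\ge1$ be achievable. Take a small $\eta>0$ and define $\tau'\in(\tau,\frac12)$ by $H(\tau')=H(\tau)+2\eta$. Choose $K\ge1/\tau$ so large that the polynomial factors are at most $e^{\eta k}$ on our graphs, for large $k$. Put $C=\ln\beta+\eta+1$.

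*Attaching subspaces.* Start with $\Omega=\{h\mid\langle h,1_Y\rangle\ne0\}$ and process the gates in topological order. For each gate $g$ and each $P$ we first define $R(g,P)\subseteq U_P$ with $g_\Omega[R(g,P)]\le g(P)$. We then apply Lemma 5 to $g$ and replace $\Omega$ by $\Omega'$. This gives subspaces $W(g,P)\subseteq R(g,P)$, taking at most $L$ values as $P$ varies, with

$$g_\Omega[W(g,P)]\le g(P).\tag{8}$$

Later deletions from $\Omega$ preserve (8). Denoting the operands of $g$ by $g^1,g^2,\dots$, we define $R=R(g,P)$ as follows.

- If $g$ is the input gate for an edge $ov_Z$ with $Z$ a part of $P$, take $R=\langle1_Z\rangle$. For every other input gate take $R=0$.
- If $g$ is a min gate, take $R=W(g^i,P)$, where $g^i(P)=g(P)$.
- If $g$ is a function gate, take $R=\sum_iW(g^i,P)$. Monotonicity gives $g_\Omega[R]\le g(P)$. As $\dim R\le K$, at most $K$ summands already span $R$. So $R$ takes at most $(kL+1)^K$ values as $P$ varies.
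- If $g$ is a max gate, start with $R=0$. While $g_\Omega[R]>g(P)$, let $i$ be the first index with $g^i_\Omega[R]=g_\Omega[R]$, and add $W(g^i,P)$ to $R$. Since $g^i_\Omega[R]>g(P)\ge g^i(P)$, (8) shows that the dimension grows. The index $i$ is determined by $R$ alone. So the final $R$ takes at most $(L+1)^K$ values.

Altogether at most $e^{-k+o(k)}q^k$ points are deleted. At the output gate, (8) forces $\Omega\cap W(g,P)^\perp=\emptyset$. If $1_Y\notin W(g,P)$, this intersection initially had at least $q^{k-K}/2$ points, which is more than were deleted. Hence

$$1_Y\in R(g,P)\quad\text{at the output gate, for every }P.\tag{9}$$

*Choosing the partition.* A subspace $R$ partitions $Y$: two terminals share a class if every vector of $R$ has equal entries at both. Let $H(R)$ be the entropy of this partition. If $R\subseteq U_P$, every class is a union of parts of $P$. There are at most $K^K$ ways to assign the parts to the classes. So for uniformly random $P$, (1) gives

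$$\Pr[R\subseteq U_P]\le K^K(k+1)^Ke^{-kH(R)}.$$

Each max or function gate has only $e^{o(k)}$ possible subspaces $R(g,P)$. By a union bound, we can fix one $P$ such that all these gates satisfy

$$H(R(g,P))\le\ln\beta+2\eta,\tag{10}$$

and those in the preprocessing satisfy $H(R(g,P))\le H(\tau')$.

*Reading off the schedule.* Let $u(g)$ be the fraction of terminals at which some vector of $R(g,P)$ is nonzero. Input gates have $u(g)\le1/K\le\tau'$. At a min gate, $u(g)$ is at most the corresponding value of an operand.

At any other gate, $R(g,P)$ is a sum of subspaces $W(g^i,P)$. Every class other than the common zero set then lies in the support of one summand. Consequently,

$$u(g^i)\le t<u(g)\ \text{ for all }i\quad\Longrightarrow\quad H(R(g,P))\ge\Phi(t,u(g)).\tag{11}$$

For $u>\tau'$, the vectors defining $\Phi(\tau',u)$ have all entries below $1-\tau'$. So $\Phi(\tau',u)>H(\tau')$ by (2). Induction and (11) now show that $u(g)\le\tau'$ throughout the preprocessing, and hence in round $0$.

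Let $t_j$ be the maximum of $\tau'$ and of all $u(g)$ with $g$ in round at most $j$. Then $t_0=\tau'$, and $t_r=1$ by (9). If $t_j>t_{j-1}$, the first gate of round $j$ with $u(g)=t_j$ is a max or function gate, and its operands lie in earlier rounds. Thus (10) and (11) give

$$\Phi(t_{j-1},t_j)\le\ln\beta+2\eta.$$

The step across $\frac12$ shows that the right-hand side is at least $\ln2$. The inequality therefore also holds when $t_j=t_{j-1}$. Let $\eta\to0$ and pass to a convergent subsequence of schedules. Continuity of $\Phi$ gives $\beta_r\le\beta$. ∎

**Remark 1.** The proof uses only that the circuit separates the inputs $P$ from the inputs $h$. It therefore covers unbounded fan-in AND/OR circuits for the decision problem on these graphs, with AND gates counted as rounds.

**Remark 2.** Monotonicity matters. Let $f(X)$ be the number of cheap subsets of $X$. By inclusion–exclusion (cf. [1]), the number of ordered partitions into cheap sets is $\sum_{X\subseteq Y}(-1)^{k-|X|}f(X)^K$. With unbounded sums, this expression has constant depth and size $O^*(2^k)$.

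## 5. Approaching Base Two

We next let $\delta$ shrink with $k$. A *$(\min,+)$ circuit* has the edge costs and $0$ as inputs, min gates with any number of operands, and sum gates with two operands. Its *depth* is the largest number of sum gates on a path. No preprocessing is exempted.

**Theorem 3.** *Fix $0<\gamma<1$, and let $\delta=k^{-\gamma}$ and $k\to\infty$. On a suitable graph with $k^2+k$ nodes, every $(\min,+)$ circuit of size at most $(2+\delta)^k$ has depth at least*

$$(1-o(1))\rho(\delta)=\Bigl(\frac{\pi\gamma}2-o(1)\Bigr)k^{\gamma/2}\ln k.$$

*If $\gamma<\frac12$, every graph with $k^{O(1)}$ nodes has a circuit of this size and depth at most $(1+o(1))\rho(\delta)$.*

*Proof.* Take layers $V_1,\dots,V_k$ of $k$ nonterminals each. Join consecutive layers completely, and join every terminal to every nonterminal. A *caterpillar* consists of a path $v_1\cdots v_k$ with $v_i\in V_i$, and $k$ *legs* matching the $v_i$ to $Y$. It has one edge in each of $2k-1$ positions.

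A *parse tree* unfolds the circuit from the output, keeping one operand of each min and both operands of each sum. It yields a multiset of edges, and the circuit outputs the least cost of such a multiset. Each multiset connects $Y$, as one sees by giving its edges cost $0$ and all others cost $1$. Giving the edges of a caterpillar cost $1$ and all others cost $2k$ then shows that some parse tree yields exactly this caterpillar. Fix one for each caterpillar.

An occurrence of a sum gate $g$ colors the positions. Colors 1 and 2 mark the edges from its two operands, and color 3 marks the rest. For a coloring $\chi$, let $b(\chi)$ count the path nodes meeting several colors, and let $k_1,k_2,k_3$ count the legs of each color. Coloring from left to right gives

$$\sum_\chi k^{-b(\chi)}\le3(1+8/k)^k<10^4.$$

Suppose that two caterpillars have occurrences of $g$ with the same coloring. Replace the edges of color $i\in\{1,2\}$ in the first by those of the second. The result comes from a parse tree, so it connects $Y$. Its $k$ legs thus reach distinct terminals, and all its $2k-1$ edges lie in one component. Hence it has just one node in each layer. It follows that the two caterpillars have the same terminals in each color and agree at all $b(\chi)$ multicolored nodes.

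So a uniformly random caterpillar exhibits the pair $(g,\chi)$ with probability at most $k^{-b(\chi)}/\binom k{k_1,k_2,k_3}$. By a union bound, some caterpillar has $\binom k{k_1,k_2,k_3}\le10^4(2+\delta)^k$ at every sum in its parse tree. By (1), the corresponding entropies are at most $\ln(2+(1+o(1))\delta)$.

Let $t_j$ be the maximum of $\frac14$ and the fractions of legs in the subtrees of depth at most $j$ of this parse tree. As in Theorem 2, this is a schedule from $\frac14$ to $1$, of base at most $2+(1+o(1))\delta$. Lemma 2(a) gives the lower bound.

For the upper bound, run Algorithm ABR with $\varepsilon=\delta/\ln^2k$. Use the schedule of Lemma 2(b) for $t_0=\frac1{10}$ and base $2+(1-\theta)\delta$, so that all sums have two operands. For $\gamma<\frac12$, the extra factors in (6) are $e^{o(\delta k)}$.

It remains to carry out Step 1 in depth $O(\log k)$. Distances are obtained by repeated squaring, and they give $T(X)$ for $|X|\le3$. For larger $X$ we use the separator recursion of [4]: $T(X)$ is the minimum of $T(X'\cup\{v\})+T(X''\cup\{v\})$ over $v\in V$ and $X\setminus\{v\}=X'\sqcup X''$ with $|X'|,|X''|\le2|X|/3$. This takes depth $O(\log k)$ and size $2^{O(|X|)}n^{O(\log k)}$, and here $|X|=o(k)$. The tables of level $0$ involve at most $k/9$ terminals. Repeated halving of their index sets computes them in depth $O(\log k)$ and size $e^{o(k)}\binom k{\lfloor k/9\rfloor}2^{k/9}\le1.6^k$. Finally let $\theta\to0$. ∎

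## 6. Counting the Additional Terminals

We return to the parameter optimized in [5]. A *gluing scheme* with $a$ additional terminals specifies, for each $A\subseteq V$ with $|A|\le a$, a list of pairs $X_1,X_2\subseteq Y\cup A$ with $|X_1\cap X_2|=1$ and $|X_1|,|X_2|\ge2$. The lists may depend on the graph, but not on the costs.

For each $A$, the scheme computes optimal trees for some *base sets* $X\subseteq Y\cup A$ with $|X|\le k/5$. For any other $X$, it takes the cheapest union of its solutions for $X_1$ and $X_2$, over the listed pairs with $X_1\cup X_2=X$. Shared edges may be charged either once or twice. It returns the best solution found for a set $Y\cup A$. For small $\delta$, both algorithms of [5] are of this form.

Let $a(\delta)$ be the least $a$ for which some gluing scheme is correct for all large $k$ and has lists of total length $O^*((2+\delta)^k)$.

**Theorem 4.** *As $\delta\to0$, we have $a(\delta)=(\pi+o(1))\ln(1/\delta)/\sqrt\delta$.*

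*Proof. Upper bound.* List a pair if some partition $Y=Y_1\sqcup Y_2\sqcup Y_3$ of entropy at most $\ln(2+\delta)$ has $Y_i\subseteq X_i\subseteq Y_i\cup A$ for $i=1,2$. By (1), the lists are short enough. Take all sets of size at most $k/5$ as base sets; the recursion of [3] handles them in time $O^*(2^k)$.

Cut an optimal tree by Lemma 3. While $tk>k/6$ terminals remain, use $s=(1-\theta)w(t)k$ and put $u$ into $A$. By (3) and (4), there are at most $(2+o(1))\rho(\delta)/(1-\theta)$ stages.

Each stage is undone by gluing first $S_1$ and then $S_2$ to $S'$. Represent each subtree by its nodes in $Y\cup A$, and skip a gluing that adds no such node. The pieces and the final remainder give base sets. During one stage, $w$ changes by a factor $1+O(1/\ell)$. So both pairs are listed, by Lemma 1(a) with $\theta/2$ in place of $\theta$. By induction, the scheme finds a solution no more expensive than the optimal tree. Let $\theta\to0$.

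*Lower bound.* Let $S$ be a tree with $k$ leaves whose inner nodes have degree three and form a path. Place the terminals on its leaves in random order. In the complete graph on $V(S)$, give the edges of $S$ cost $1$. Give every other edge the length of the corresponding path in $S$, minus $1/(4k)$.

Then $S$ is the unique optimum. Indeed, the paths corresponding to the edges of any Steiner tree cover $S$. If they cover some edge twice, that tree costs more than $S$. Otherwise none of them has an interior node, since that node and its third branch would be disconnected from the rest.

Consider the derivation by which the scheme finds $S$, and its set $A$. All base trees in it lie in $S$. Each inner node of $S$ that belongs to a base tree but not to $A$ has degree three there, as otherwise it could be deleted or bypassed.

Call the terminal sets of the components of $S-(A\setminus Y)$ *blocks*. We have shown that every set in the derivation meets $Y$ in a union of blocks. There are at most $2a+1$ blocks. At most $a+1$ of them are *long*, that is, have two or more terminals. Since $|X_1\cap X_2|=1$, no long block lies on both sides of a gluing.

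Keep only the gluings that have a long block on each side. There are at most $a$ of them. Each divides the $k-O(a)$ terminals of the long blocks into three classes: those in $X_1$, those in $X_2$, and the rest.

Fix $A$, a listed pair, and an assignment of the long blocks to the three classes. Condition on the terminals placed outside the long blocks. The probability that the pair realizes this assignment is at most the reciprocal of the corresponding multinomial coefficient. By (1) and a union bound, for large $k$ we can fix an order for which all kept gluings have entropy at most $\ln(2+\delta')$, where $\delta'=\delta+\delta^2$.

The kept gluings are the inner nodes of a binary tree. Weight each leaf by its share of the terminals in long blocks, which is at most $\frac14$. Attach a leaf of weight $0$ to the root. Some inner node now has branches of weights $\frac12\ge x\ge y\ge z$. By (2), $x\ge\frac12-\delta'$. Lemma 1(b) gives $z\le\delta'$, so $y\ge\frac12-\delta'$ as well.

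Walk into each of these two branches, always continuing into the heavier subbranch, until the weight is at most $\frac14$. Read backwards, each walk is a schedule to which Lemma 2(a) applies. The two walks use different gluings, so $a\ge(2-o(1))\rho(\delta)$. ∎

**Remark 3.** The scheme in the proof runs in time $(2+\delta)^kn^{(\pi+o(1))\ln(1/\delta)/\sqrt\delta}$. The number $a(\delta)$ exceeds $(\ln(1/\delta)/\delta)^{1/2}$ by an unbounded factor. For gluing schemes, the range $\zeta>\frac12$ of [5] thus cannot be extended to its endpoint. Theorem 4 does not restrict algorithms of other forms, such as that of [15].

**Historical Note.** Cutting at additional terminals and slowing down near the critical levels are both ideas of [5]. The counting of parse trees in Section 5 follows Jerrum and Snir [9]; for recent size bounds on $(\min,+)$ circuits for connectivity problems, see [10]. Section 4 is a form of Razborov's approximation method [12], in a model that extends Pudlák's monotone real circuits [11]. The deletion of exceptional inputs gate by gate is modeled on [6], and the moment argument in Lemma 4 is a standard tool for large spectra [14]. Size–depth trade-offs for monotone circuits computing specially constructed functions appear in [7] and [13]. In [2], bounds for constant-depth monotone arithmetic circuits, including circuits for the permanent, are derived from formula bounds by unfolding, which divides the exponent by the depth. We know of no earlier lower bound on the depth needed to reach base $2+\delta$.
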